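\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{,}{a}{,}{,}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\feta}{\boldsymbol{\eta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\KL}{\mathrm{KL}}

\title{Why ABC model choice with concatenated sufficient statistics\\
is either exact or inconsistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian computation (ABC) commonly compares two models through the
concatenation of their summary statistics. When each statistic is sufficient for
its own model, the resulting Bayes factor is exact for Gibbs random fields and
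inconsistent in some other examples. We ask whether it can be inexact and yet
consistent. For full exponential families on a finite sample space with
integer-valued statistics, and for a class of families on a compact interval, it
cannot. If the models share a distribution, the ABC Bayes factor is exact. If
they do not, they always contain two distributions, one in each model, that no
procedure based on the concatenation can consistently tell apart. We determine
where the failure occurs and prove that, for priors on large balls, it turns an
exponentially small error probability into a polynomial one, with an exponent
that is generically sharp. The obstruction extends to two classes of
insufficient statistics.

\medskip\noindent\textbf{Keywords}: likelihood-free methods, Bayes factor,
sufficiency, Gibbs random fields, fixed points, weighted least squares.
\end{abstract}

\section{Introduction}

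When a likelihood can be simulated but not evaluated, ABC replaces the data with
a summary statistic and retains the simulations whose summary is close to the
observed one. In a model choice problem each model comes with its own summary,
and the default is to concatenate them. \citet{grelaud} proved that nothing is
lost in this way when comparing Gibbs random fields. \citet{didelot} showed that
the same holds for exponential families once the carrier densities are added to
the summary. \citet{rmp}, followed by \citet{rcmp}, stressed what may happen
without this addition: in a Poisson versus geometric comparison, and in a normal
one, the ABC Bayes factor converges to a finite positive constant. They concluded
against ABC model choice, with Gibbs random fields as the exception.

In both of these examples the two models have the \emph{same} sufficient
statistic, so that nothing is actually concatenated. When the statistics differ
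there is reason for optimism. Each model is fitted by its own statistic, and the
statistic of its rival is left over as a check on the fit. One would expect many
pairs of models for which the ABC Bayes factor, although wrong, always ends up
selecting the true model.

Later work does not decide this point. The closest result is that of
\citet{mprr}. Under regularity conditions, the ABC Bayes factor is consistent
when the wrong model cannot reproduce the asymptotic mean of the summary, and it
is driven by the dimensions of the models otherwise. These authors remark that
statistics designed for estimation are rarely suited to testing, but their
criterion has to be checked for each pair of models. Other contributions
construct better summaries \citep{barnes,prangle}, or treat the problem as one of
classification and estimate the error rate \citep{stoehr,pudlo}.

In this paper we show that, in a class containing the log-linear models on a
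finite set with arbitrary offsets, there is no such pair. Two models either
overlap, and are then Gibbs random fields with respect to a common reference
measure, or they contain \emph{twins}: two different distributions under which
the whole concatenated statistic has the same mean. The criterion of
\citet{mprr} thus fails somewhere for every pair of disjoint models, however far
apart they are. Unless the two statistics are equivalent, inconsistency is
confined to a null set of parameters. This set is nevertheless costly. If the
models have dimensions $d_1,d_2$ and share $k$ statistics, every procedure based
on the concatenation has a prior error rate of order at least
$n^{-\{\max(d_1,d_2)-k\}/2}$, whereas the exact Bayes factor errs with
exponentially small probability.

Twins are fixed points of the composition of the two pseudo-true value maps. In
the econometrics of non-nested hypotheses, such points form the reflecting sets
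of \citet{gm}. What is new, to our knowledge, is that they must exist. The
parameter spaces are not compact, and a fixed point of their compactifications
could be a degenerate distribution belonging to neither model. We avoid this by
writing the matching of means as a weighted regression. We then use a fact from
numerical linear algebra, going back to Jacobi, that regression coefficients are
bounded uniformly in the weights \citep{dikin,stewart,bental}.

The paper is organised as follows. Section~\ref{sec:setting} gives the setting
and Section~\ref{sec:overlap} deals with overlapping models.
Section~\ref{sec:twins} proves the existence of twins and the dichotomy, and
Section~\ref{sec:extent} measures the damage. Section~\ref{sec:insuff} turns to
insufficient statistics. Section~\ref{sec:ex} contains two illustrations, the
second showing that the conditions on the sample space cannot simply be dropped,
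and Section~\ref{sec:concl} concludes.

\section{ABC model choice with concatenated statistics}\label{sec:setting}

We observe an iid sample $\by=(y_1,\ldots,y_n)$ from a space $\X$ and compare two
equally probable models, with densities
\[
f_i(x|\theta_i)=h_i(x)\exp\{\theta_i^\T t_i(x)-A_i(\theta_i)\},
\qquad \theta_i\in\R^{d_i},\quad i=1,2,
\]
with respect to a measure $\nu$. Here $h_i>0$, $d_i\ge1$, and the constant $1$
and the components of $t_i$ form a basis of a space of functions $V_i$. We set
\[
V=V_1+V_2,\qquad k=\dim(V_1\cap V_2)-1,\qquad d=\dim V-1=d_1+d_2-k,\qquad
r=\log(h_1/h_2).
\]
Unless stated otherwise, one of the following conditions is assumed.
\begin{itemize}
\item[(F)] $\X$ is finite, $\nu$ is the counting measure, and $t_1,t_2$ are
integer-valued.
\item[(C)] $\X$ is a compact interval, $\nu$ is the Lebesgue measure, $t_i$ and
$\log h_i$ are of class $C^d$, and a non-zero element of $V$ has at most $d$
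zeros, counted with multiplicity.
\end{itemize}
Condition (F) covers contingency tables, and replicated observations of Potts or
exponential random graph models. Integrality prevents the digits of a real sum
from encoding the whole sample. Condition (C) holds for instance when the
carriers are smooth and $V$ is the space of polynomials of degree at most $d$.

After invertible affine changes of the statistics we may write $t_i=(s,u_i)$,
where $(1,s)$ is a basis of $V_1\cap V_2$. With $t=(s,u_1,u_2)$, the family
$(1,t)$ is a basis of $V$. The concatenation of the two sufficient statistics is
then equivalent to
\[
\feta(\by)=\frac1n\sum_{j=1}^n t(y_j)\in\R^d,
\qquad\text{with mean}\qquad
\mu_i(\theta_i)=\int t\,f_i(\cdot|\theta_i)\,\dd\nu .
\]
Under (F), the differences $t(x)-t(x')$ generate a lattice $\Lambda$ of rank $d$.

Given priors $\pi_i$, let $M_i$ and $M_i^{\feta}$ be the marginal distributions
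of $\by$ and of $\feta(\by)$ under model $i$. The ABC model choice sampler
(ABC-MC) draws a model, a parameter and a dataset $\bz$, and accepts the draw if
$|\feta(\bz)-\feta(\by)|\le\epsilon$. It estimates the ratio
$B^\epsilon_{12}(\by)$ of the two acceptance probabilities. The exact Bayes
factor and the zero-tolerance limit of this ratio are
\[
B_{12}(\by)=\frac{\dd M_1}{\dd M_2}(\by),\qquad
B^{\feta}_{12}(\by)=\frac{\dd M_1^{\feta}}{\dd M_2^{\feta}}(\feta(\by)).
\]
A Bayes factor is \emph{consistent} at $\theta_1$ if it tends to infinity in
probability under $f_1(\cdot|\theta_1)$, and at $\theta_2$ if it tends to zero
in probability under $f_2(\cdot|\theta_2)$. A prior is \emph{regular} if it has
a bounded, continuous and positive density on $\R^{d_i}$. The letters
$c,C,\gamma$ denote positive constants that do not depend on $n$.

Fix $\theta_1^*,\theta_2^*$, write $p=f_1(\cdot|\theta_1^*)$ and
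$q=f_2(\cdot|\theta_2^*)$, and let $P_n,Q_n$ be the corresponding distributions
of $\feta$. The integrated likelihood ratio
\[
I_i=\int\prod_{j=1}^n\frac{f_i(y_j|\theta)}{f_i(y_j|\theta_i^*)}\,
\pi_i(\dd\theta)
\]
depends on $\by$ only through $\feta$. Hence $\dd M_1^{\feta}=I_1\,\dd P_n$ and
$\dd M_2^{\feta}=I_2\,\dd Q_n$, so that
\begin{equation}\label{eq:two}
B_{12}=\frac{I_1}{I_2}\,\prod_{j=1}^n\frac{p(y_j)}{q(y_j)},
\qquad
B^{\feta}_{12}=\frac{I_1}{I_2}\,\frac{\dd P_n}{\dd Q_n}(\feta).
\end{equation}
The common factor is controlled by the usual Laplace bounds.

\begin{lemma}\label{lem:laplace}
Suppose that $\pi_i$ has a bounded density, at least $\underline\pi>0$ within
distance $1$ of $\theta_i^*$. Then $I_i\ge c\,\underline\pi\,n^{-d_i/2}$ for all
$\by$ and $n$, where $c$ does not depend on $\theta_i^*$. For each $L$ there is
a $C$ such that $I_i\le Cn^{-d_i/2}$ when $n$ is large and
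$|\feta-\mu_i(\theta_i^*)|\le L/\sqrt n$.
\end{lemma}

\begin{proof}
The integrand is $\exp\{n(\theta-\theta_i^*)^\T\Delta-nH(\theta)\}$, where
\[
\Delta=\frac1n\sum_j t_i(y_j)-\nabla A_i(\theta_i^*),\qquad
H(\theta)=A_i(\theta)-A_i(\theta_i^*)-(\theta-\theta_i^*)^\T\nabla A_i(\theta_i^*).
\]
The Hessian of $A_i$ is a covariance matrix of the bounded statistic $t_i$. It
is therefore positive definite and uniformly bounded. On the ball
$|\theta-\theta_i^*|\le n^{-1/2}$ we have $nH\le C$, and the average of
$\exp\{n(\theta-\theta_i^*)^\T\Delta\}$ over this ball is at least $1$ by
Jensen's inequality. This gives the lower bound.

By convexity, $H(\theta)\ge c\min(|\theta-\theta_i^*|^2,|\theta-\theta_i^*|)$.
Moreover $\Delta$ is a subvector of $\feta-\mu_i(\theta_i^*)$. With
$v=\sqrt n(\theta-\theta_i^*)$ we obtain
\[
I_i\le Cn^{-d_i/2}\int\exp\{L|v|-c\min(|v|^2,\sqrt n|v|)\}\,\dd v ,
\]
and the integral is bounded as soon as $c\sqrt n\ge L+1$.
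\end{proof}

\section{The case of overlapping models}\label{sec:overlap}

Every pair of parameters can be written in a unique way as
\begin{equation}\label{eq:param}
\theta_1=(\alpha,-z_1),\qquad \theta_2=(\alpha+z_0,z_2),
\qquad \alpha\in\R^k,\quad z=(z_0,z_1,z_2)\in\R^d .
\end{equation}
The corresponding densities satisfy
\begin{equation}\label{eq:logratio}
\log(p/q)=r-\beta-z^\T t,\qquad \beta=A_1(\theta_1)-A_2(\theta_2).
\end{equation}
Two probability densities with a constant ratio are equal. Hence the models
share a distribution if and only if $r\in V$.

In that case we may take $p=q$ in \eqref{eq:two}, and
$B_{12}=I_1/I_2=B_{12}^{\feta}$. This is the exactness result of \citet{grelaud}
and \citet{didelot}. Since $I_i$ is the ratio of the prior density to the
posterior density at $\theta_i^*$, it is also a form of the Savage--Dickey
identity \citep{dickey}. Gibbs random fields overlap because they all contain
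the uniform distribution. Conversely, overlapping models become Gibbs random
fields when a shared distribution is taken as the reference measure.

\section{The difficulty with disjoint models}\label{sec:twins}

We call $\theta_1$ and $\theta_2$ \emph{twins} if
$\mu_1(\theta_1)=\mu_2(\theta_2)$, and use the same word for the two densities.
Each is then the maximum likelihood fit of its model to the other. There are $d$
equations and $d+k$ unknowns, and our aim is to show that these nonlinear
equations always have solutions.

The solutions are located by interpolation. Write $(v_0,\ldots,v_d)=(1,t)$. For
$\mathbf{x}=(x_0,\ldots,x_d)\in\X^{d+1}$, let $D(\mathbf{x})=\det[v_l(x_j)]$.
When $D(\mathbf{x})\neq0$, a unique function
$\beta(\mathbf{x})+z(\mathbf{x})^\T t$ agrees with $r$ at $x_0,\ldots,x_d$. Let
$Z\subset\R^d$ be the closed convex hull of all the slopes $z(\mathbf{x})$. It is
not empty, since the $v_l$ are linearly independent. Under (F), the next lemma
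is the known result on weighted least squares mentioned in the introduction.

\begin{lemma}\label{lem:wls}
The set $Z$ is compact. For every positive continuous weight $\omega$ on $\X$,
the minimiser $(\beta_\omega,z_\omega)$ of
$\int(r-\beta-z^\T t)^2\,\omega\,\dd\nu$ satisfies $z_\omega\in Z$.
\end{lemma}

\begin{proof}
Let $D_m$ be the determinant $D$ with $v_m$ replaced by $r$. Apply Cramer's rule
to the normal equations, followed by the Cauchy--Binet identity
\[
\det\Big[\int v_l\,\tilde v_m\,\omega\,\dd\nu\Big]
=\frac1{(d+1)!}\int\det[v_l(x_j)]\,\det[\tilde v_m(x_j)]
\prod_{j=0}^d\omega(x_j)\,\nu(\dd x_j).
\]
The $m$th regression coefficient is found to be
\[
\int D\,D_m\prod_j\omega(x_j)\,\nu(\dd x_j)\Big/
\int D^2\prod_j\omega(x_j)\,\nu(\dd x_j).
\]
Where $D\ne0$, the ratio $D_m/D$ is the $m$th coefficient of the interpolant.
Thus $z_\omega$ is the mean of $z(\mathbf{x})$ under the probability density
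proportional to $D^2\prod_j\omega(x_j)$, and $z_\omega\in Z$.

Under (F) there are finitely many interpolants, so $Z$ is compact. Under (C),
consider, for $x_0\le\cdots\le x_d$, the linear system of divided differences
\[
v[x_0,\ldots,x_j]=r[x_0,\ldots,x_j],\qquad j=0,\ldots,d,\qquad v\in V .
\]
For distinct nodes this is the interpolation problem. Divided differences of
order at most $d$ of a $C^d$ function are continuous in the nodes, including
coincident ones. The system is always invertible, because a solution of the
homogeneous system has $d+1$ zeros counted with multiplicity. Its solution is
therefore continuous on a compact set of nodes, and hence bounded.
\end{proof}

\begin{lemma}\label{lem:twins}
In the parameterisation \eqref{eq:param}, every pair of twins has $z\in Z$. For
every $\alpha\in\R^k$ there is a $z\in Z$ such that $(\alpha,z)$ is a pair of
twins.
\end{lemma}

\begin{proof}
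Fix $\alpha$. Given $z$, with densities $p$ and $q$, take as weight their
logarithmic mean
\[
\omega=\int_0^1p^\tau q^{1-\tau}\,\dd\tau>0 .
\]
Then $p-q=\omega\log(p/q)$, and \eqref{eq:logratio} gives
\[
\int(r-\beta-z^\T t)\binom{1}{t}\,\omega\,\dd\nu
=\int(p-q)\binom{1}{t}\,\dd\nu
=\binom{0}{\mu_1(\theta_1)-\mu_2(\theta_2)} .
\]
By the normal equations, the left-hand integral vanishes when $(\beta,z)$ is
replaced by $(\beta_\omega,z_\omega)$, the weight being unchanged. Subtracting,
\[
\int\{\beta_\omega-\beta+(z_\omega-z)^\T t\}\binom{1}{t}\,\omega\,\dd\nu
=\binom{0}{\mu_1(\theta_1)-\mu_2(\theta_2)} .
\]
The first coordinate shows that $\beta_\omega-\beta=-(z_\omega-z)^\T\bar t$,
where $\bar t=\int t\,\omega\,\dd\nu/\int\omega\,\dd\nu$. With
$\Phi_\alpha(z)=z_\omega$, the other coordinates become
\begin{equation}\label{eq:key}
\mu_1(\theta_1)-\mu_2(\theta_2)=\Sigma_\alpha(z)\,\{\Phi_\alpha(z)-z\},
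\qquad
\Sigma_\alpha(z)=\int(t-\bar t)(t-\bar t)^\T\omega\,\dd\nu .
\end{equation}
The matrix $\Sigma_\alpha(z)$ is positive definite and continuous in $z$. Twins
are therefore exactly the fixed points of $\Phi_\alpha$. This map is continuous
by \eqref{eq:key}, and by Lemma~\ref{lem:wls} it sends the whole of $\R^d$ into
the compact convex set $Z$. All its fixed points lie in $Z$, and Brouwer's
theorem provides one.
\end{proof}

Equal means do not imply equal distributions of $\feta$, but the remaining
difference carries only a bounded amount of evidence. Recall that $P_n$ and $Q_n$
are mutually contiguous if $P_n(E_n)\to0$ is equivalent to $Q_n(E_n)\to0$. We
write $P_n\wedge Q_n$ for the measure whose density is the minimum of the two
densities.

\begin{lemma}\label{lem:contig}
Let $p,q$ be any positive continuous densities on $\X$ under which $t$ has the
same mean $\mu$, and let $P_n,Q_n$ be the corresponding distributions of $\feta$.
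Then $P_n$ and $Q_n$ are mutually contiguous, $\log(\dd P_n/\dd Q_n)=O_P(1)$
under both, and
\[
\liminf_{n\to\infty}\,(P_n\wedge Q_n)\{|\feta-\mu|\le n^{-1/2}\}>0 .
\]
\end{lemma}

\begin{proof}
Let $W=\sqrt n(\feta-\mu)$. Let $\varphi_p,\varphi_q$ be the centred normal
densities whose covariances are those of $t$ under $p,q$; these are nonsingular.
Under (C), let $\lambda_n$ be the Lebesgue measure. Under (F), let it be the
counting measure on the translate of $n^{-1/2}\Lambda$ that carries $W$,
multiplied by the volume of a cell. This translate is the same for $p$ and $q$.

We use the local limit theorem in the following form
\citep[Sections 19 and 22]{br}: on every ball, the distribution of $W$ under $p$
differs from $\varphi_p\lambda_n$ by $o(1)$ in total variation, and likewise for
$q$. This holds for bounded iid summands whose differences generate $\Lambda$,
and for bounded iid summands such that some finite sum has a non-zero absolutely
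continuous component. The latter condition is met under (C). Indeed the
derivatives $t'(x)$ span $\R^d$, so $(x_1,\ldots,x_d)\mapsto\sum_jt(x_j)$ is a
diffeomorphism on some open set.

On the ball of radius $L$ we have $\varphi_q\le C_L\varphi_p$. Hence, uniformly
over events $E$,
\[
Q_n(E)\le C_LP_n(E)+Q_n(|W|>L)+o(1),
\]
where $Q_n(|W|>L)\le C/L^2$. Together with the symmetric inequality, this proves
mutual contiguity. Let $\ell_n=\dd P_n/\dd Q_n$ and $K_n\to\infty$. Markov's
inequality gives $Q_n(\ell_n>K_n)\to0$ and $P_n(\ell_n<1/K_n)\to0$, and contiguity
transfers each statement to the other measure. Hence $\log\ell_n=O_P(1)$ under
both. Finally, $(P_n\wedge Q_n)(|W|\le1)$ converges to
$\int_{|v|\le1}\min(\varphi_p,\varphi_q)\,\dd v>0$.
\end{proof}

We can now state the main result. A \emph{rule based on $\feta$} is a sequence of
functions $\psi_n(\feta)\in[0,1]$ giving the probability of selecting model 1.

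\begin{theorem}\label{thm:main}
Under (F) or (C), exactly one of the following holds.
\begin{enumerate}
\item[(i)] The models share a distribution, and $B_{12}^{\feta}=B_{12}$ almost
surely, for all priors and all $n$.
\item[(ii)] The models are disjoint and contain twins. For any twins $p,q$ and
any rule based on $\feta$,
\begin{equation}\label{eq:rule}
\mathbb{E}_p[\psi_n]\to1\quad\Longleftrightarrow\quad\mathbb{E}_q[\psi_n]\to1 .
\end{equation}
With regular priors, under $p$ as well as under $q$,
\begin{equation}\label{eq:order}
\log B_{12}^{\feta}=\frac{d_2-d_1}{2}\,\log n+O_P(1),
\end{equation}
whereas $n^{-1}\log B_{12}$ converges in probability to $\KL(p,q)>0$ under $p$
and to $-\KL(q,p)<0$ under $q$, with $\KL$ the Kullback--Leibler divergence.
\end{enumerate}
\end{theorem}

In case (ii), a rule that is consistent at one twin selects the wrong model at
the other, with probability tending to one. This covers ABC-MC with any
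distance, tolerance and number of simulations, and any regression adjustment or
classifier applied to $\feta$. It also covers any rule that uses only the two
within-model posterior distributions, since these are functions of $\feta$. Once
twins are known to exist, the order in \eqref{eq:order} is the one found by
\citet{mprr}.

\begin{proof}
Case (i) was treated in Section~\ref{sec:overlap}. If the models are disjoint,
Lemma~\ref{lem:twins} provides twins, and necessarily $p\neq q$.
Lemma~\ref{lem:contig}, applied to the events $\{\psi_n<1-\delta\}$ for each
$\delta>0$, gives \eqref{eq:rule}. Take the twins as reference values in
\eqref{eq:two}. Under either of them, $\feta$ is within $O_P(n^{-1/2})$ of their
common mean, so Lemma~\ref{lem:laplace} gives $\log I_i=-(d_i/2)\log n+O_P(1)$
for both $i$. The statement on $B_{12}^{\feta}$ now follows from
Lemma~\ref{lem:contig}, and that on $B_{12}$ from the law of large numbers.
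\end{proof}

\section{The extent of the failure}\label{sec:extent}

In the examples of \citet{rmp}, consistency fails at every parameter value. In
our setting this extreme behaviour occurs only when the two statistics are
equivalent. Let $N_i\subset\R^{d_i}$ be the set of parameters of model $i$ that
have a twin.

\begin{theorem}\label{thm:where}
Suppose that the models are disjoint and the priors regular. Then
$B_{12}^{\feta}$ is inconsistent at $\theta_i$ if and only if $\theta_i\in N_i$
and $d_i=\max(d_1,d_2)$. If $V_1=V_2$, this happens at every parameter of both
models. Otherwise it happens on a Lebesgue null set in each model.
\end{theorem}

\begin{proof}
The map $\nabla A_2$ is a real-analytic diffeomorphism of $\R^{d_2}$ onto the
interior of the convex hull of $t_2(\X)$ \citep[Chapters 2 and 3]{brown}. This
interior contains the mean of $t_2$ under any positive density. Hence
\[
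b_2(\theta_1)=(\nabla A_2)^{-1}\Big(\int t_2\,f_1(\cdot|\theta_1)\,\dd\nu\Big)
\]
is well defined and analytic, and it is the only possible twin of $\theta_1$.
Moreover, $\mu_2(\theta_2^{(m)})\to\mu_1(\theta_1)$ forces
$\theta_2^{(m)}\to b_2(\theta_1)$. If $\theta_1\notin N_1$, it follows that
$\mu_1(\theta_1)$ is at a distance $\delta>0$ from the range of $\mu_2$.

For such a $\theta_1$, let $P_n$ be the distribution of $\feta$ and
$E=\{|\feta-\mu_1(\theta_1)|\le\delta/2\}$. Then $P_n(E)\to1$, and Hoeffding's
inequality gives $M_2^{\feta}(E)\le Ce^{-2\gamma n}$. By Lemma~\ref{lem:laplace},
$P_n\le Cn^{d_1/2}M_1^{\feta}$ as measures. Therefore
\[
P_n\big(E\cap\{B_{12}^{\feta}\le e^{\gamma n}\}\big)
\le Cn^{d_1/2}e^{\gamma n}M_2^{\feta}(E)\longrightarrow0 ,
\]
and $B_{12}^{\feta}$ is consistent at $\theta_1$. Model 2 is symmetric. On $N_i$
the behaviour is given by \eqref{eq:order}, which proves the first assertion.

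If $V_1=V_2$, then $t=t_1=t_2$, the dimensions are equal and every parameter has
a twin. Suppose that $V_1\ne V_2$ and, by symmetry, that $d_1\ge d_2$. Then
$d_1>k$, so the block $z_1$ in \eqref{eq:param} is not empty. By
Lemma~\ref{lem:twins} this block is bounded on $N_1$, hence $N_1\ne\R^{d_1}$.
Thus $N_1$ is the zero set of the analytic map $\mu_1-\mu_2\circ b_2$, which is
not identically zero, and it has measure zero.
\end{proof}

A null set may seem harmless from a Bayesian viewpoint, but the parameters within
$n^{-1/2}$ of it are not negligible. Consider the prior error rates
\[
e_n=\tfrac12(M_1\wedge M_2)(\X^n),\qquad
e_n^{\feta}=\tfrac12(M_1^{\feta}\wedge M_2^{\feta})(\R^d).
\]
These are the probabilities of selecting the wrong model by comparing $B_{12}$,
respectively $B_{12}^{\feta}$, with $1$. No rule based on $\feta$ has an error
rate below $e_n^{\feta}$. We call the models \emph{transversal} if
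$F(\theta_1,\theta_2)=\mu_1(\theta_1)-\mu_2(\theta_2)$ has a Jacobian of rank $d$
at every pair of twins.

\begin{theorem}\label{thm:rate}
Suppose that the models are disjoint. Let the priors be regular priors
conditioned on the balls $|\theta_i|\le R$, where
$R\ge R_0=2+\max_{z\in Z}|z|$, and put $\kappa=\max(d_1,d_2)-k$. Then, for large
$n$,
\[
e_n\le Ce^{-\gamma n}\qquad\text{and}\qquad e_n^{\feta}\ge c\,n^{-\kappa/2}.
\]
If the models are transversal, then also $e_n^{\feta}\le C(\log n/n)^{\kappa/2}$.
For Lebesgue almost every $\lambda\in\R^d$, replacing $h_2$ with
$h_2\exp(\lambda^\T t)$ gives disjoint transversal models.
\end{theorem}

The exponent depends only on the dimensions. Moving the models further apart can
improve the constants, but it cannot restore an exponential rate.

\begin{proof}
\emph{The exact Bayes factor.} For $p$ in model 1 and $q$ in model 2 we have
$\int(p-q)\log(p/q)\,\dd\nu>0$. By \eqref{eq:logratio}, the bounded statistic
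$(t,r)$ then has different means under $p$ and $q$. Over the supports of the
priors, these means range over two disjoint compact sets. The rule selecting the
set closer to the sample mean of $(t,r)$ has an exponentially small error by
Hoeffding's inequality, and the Bayes rule does at least as well.

\emph{The lower bound.} For each $\alpha$ in the unit ball of $\R^k$, choose a
pair of twins by Lemma~\ref{lem:twins}. Their parameters have norm at most
$R_0-1$. Let $\mu^\alpha$ be their common mean, $P_n^\alpha,Q_n^\alpha$ the
distributions of $\feta$, and $E_\alpha=\{|\feta-\mu^\alpha|\le n^{-1/2}\}$.
Lemma~\ref{lem:laplace} gives, uniformly in $\alpha$,
\begin{equation}\label{eq:minor}
M_1^{\feta}\wedge M_2^{\feta}\ \ge\
c\,n^{-\max(d_1,d_2)/2}\,(P_n^\alpha\wedge Q_n^\alpha).
\end{equation}
Let $U_m$ be the set of $\alpha$ such that
$(P_n^\alpha\wedge Q_n^\alpha)(E_\alpha)\ge1/m$ for all $n\ge m$. By
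Lemma~\ref{lem:contig}, the sets $U_m$ cover the unit ball. If $k=0$, the bound
follows at once from \eqref{eq:minor}. If $k\ge1$, fix $m$ such that $U_m$ has
positive outer measure.

On $|\theta_1|\le R$, the Hessian of $A_1$ is at least $c_0$ times the identity,
for some $c_0>0$. Since $\nabla A_1$ is a subvector of $\mu_1$, this gives
$|\mu^\alpha-\mu^{\alpha'}|\ge c_0|\alpha-\alpha'|$. Take a maximal subset of
$U_m$ whose points are at least $3/(c_0\sqrt n)$ apart. The balls of that radius
around its points cover $U_m$, so it has at least $cn^{k/2}$ points. The
corresponding sets $E_\alpha$ are disjoint. Summing \eqref{eq:minor} over them
yields $e_n^{\feta}\ge cn^{-\kappa/2}$ for $n\ge m$.

\emph{The upper bound.} We may assume that $d_1\le d_2$ and $\kappa>0$. Take
$\delta_n=K\sqrt{\log n/n}$, with $K$ so large that, by Hoeffding's inequality,
$|\feta-\mu_i(\theta_i)|>\delta_n$ has probability $O(n^{-\kappa})$ uniformly in
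$i$ and $\theta_i$. Select model 1 when $\feta$ is within $\delta_n$ of
$\{\mu_1(\theta_1):|\theta_1|\le R\}$. The error rate is at most
$O(n^{-\kappa})+\pi_2(G_n)$, where
\[
G_n=\{\theta_2:\ |\theta_2|\le R,\ |F(\theta_1,\theta_2)|\le2\delta_n
\text{ for some }|\theta_1|\le R\}.
\]
Since $\mu_1$ is Lipschitz, each $\theta_2\in G_n$ satisfies $|F|\le C\delta_n$
on a whole ball of values of $\theta_1$ of radius $\delta_n$. By Fubini's theorem,
\[
\delta_n^{d_1}\,\mathrm{vol}(G_n)\le
C\,\mathrm{vol}\{|\theta_1|\le R+1,\ |\theta_2|\le R,\ |F|\le C\delta_n\}
=O(\delta_n^{d}).
\]
For the last step, cover the zeros of $F$ in this compact set by finitely many
charts in which $F$ supplies $d$ of the coordinates. Outside these charts $|F|$
is bounded away from zero. As $d-d_1=\kappa$, we get
$\pi_2(G_n)=O(\delta_n^\kappa)$.

\emph{Genericity.} The tilt changes $r$ by an element of $V$, so the models stay
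disjoint. The derivative of the tilted map $F(\theta_1,\theta_2;\lambda)$ with
respect to $\lambda$ is minus a covariance matrix of $t$, which is invertible.
Hence $0$ is a regular value of this smooth map of $(\theta_1,\theta_2,\lambda)$.
By the parametric transversality theorem \citep[Chapter 2]{gp}, it is a regular
value of $F(\cdot,\cdot\,;\lambda)$ for almost every $\lambda$.
\end{proof}

\section{Insufficient statistics}\label{sec:insuff}

Models that require ABC are seldom exponential families. Because twins come from
a fixed point theorem, however, they survive perturbations of the models. The
following result applies for instance to hidden random fields observed through a
weak noise, for which $\feta$ is in general sufficient in neither model.

\begin{proposition}\label{prop:stable}
Suppose that the models are disjoint. There is a $\delta>0$ with the following
property. Let $\tilde f_i(\cdot|\theta_i)$, $|\theta_i|\le R_0$, be positive
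continuous densities, depending continuously on $\theta_i$ in $L^1(\nu)$, with
$\|\tilde f_i(\cdot|\theta_i)-f_i(\cdot|\theta_i)\|_1\le\delta$. Then there are
distinct densities $p=\tilde f_1(\cdot|\theta_1)$ and
$q=\tilde f_2(\cdot|\theta_2)$ for which \eqref{eq:rule} holds for every rule
based on $\feta$.
\end{proposition}

\begin{proof}
Take $\alpha=0$ in \eqref{eq:param} and let $Z^+$ be the compact convex set of
points within distance $1$ of $Z$. For $z\in Z^+$ we have $|\theta_i|\le R_0$.
With $\tilde\mu_i$ the perturbed means of $t$, put
\[
\tilde\Phi(z)=z+\Sigma_0(z)^{-1}\{\tilde\mu_1(\theta_1)-\tilde\mu_2(\theta_2)\}.
\]
By \eqref{eq:key},
$|\tilde\Phi-\Phi_0|\le2\delta\sup_{\X}|t|\,\sup_{Z^+}\|\Sigma_0^{-1}\|$ on $Z^+$,
which is at most $1$ for small $\delta$. The continuous map $\tilde\Phi$ then
sends $Z^+$ into itself. At a fixed point the perturbed means agree, and
Lemma~\ref{lem:contig} applies. The two densities are distinct if $2\delta$ is
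less than the $L^1$ distance between the original models over
$|\theta_i|\le R_0$, which is positive by compactness.
\end{proof}

Far from exponential families, a common choice is to summarise each model by an
estimator of its own parameter \citep{fp}. When the parameter spaces are compact,
no counterpart of Lemma~\ref{lem:wls} is needed and the argument is much simpler.
In the next statement we drop (F), (C) and independence: the two models and the
data are arbitrary.

\begin{proposition}\label{prop:est}
Let $\Theta_i\subset\R^{d_i}$ be compact and convex with non-empty interior, with
prior densities bounded above and away from zero. Let
$\feta=(\hat\theta_1,\hat\theta_2)$. Suppose that there are Lipschitz maps
$b_2:\Theta_1\to\Theta_2$ and $b_1:\Theta_2\to\Theta_1$ and tolerances
$\epsilon_n\to0$ such that, with $\mu_1(\theta_1)=(\theta_1,b_2(\theta_1))$ and
$\mu_2(\theta_2)=(b_1(\theta_2),\theta_2)$,
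\[
\sup_{\theta_i\in\Theta_i}
\mathbb{P}_{i,\theta_i}\{|\feta-\mu_i(\theta_i)|>\epsilon_n/3\}
=o(\epsilon_n^{d_i}),\qquad i=1,2 .
\]
Then there are $\theta_1^*\in\Theta_1$ and $\theta_2^*\in\Theta_2$ such that,
under either of them, with probability tending to one,
\[
c\,\epsilon_n^{d_1-d_2}\le B_{12}^{\epsilon_n}(\by)\le C\,\epsilon_n^{d_1-d_2}.
\]
In particular, $B_{12}^{\epsilon_n}$ is not consistent at both.
\end{proposition}

\begin{proof}
Brouwer's theorem gives a fixed point $\theta_1^*$ of $b_1\circ b_2$. With
$\theta_2^*=b_2(\theta_1^*)$, both $\mu_1(\theta_1^*)$ and $\mu_2(\theta_2^*)$
equal $\mu^*=(\theta_1^*,\theta_2^*)$. Under either parameter,
$|\feta(\by)-\mu^*|\le\epsilon_n/3$ with probability tending to one. Fix such a
$\by$. Outside an event of probability $o(\epsilon_n^{d_i})$, a simulation from
$\theta_i$ is accepted if $|\mu_i(\theta_i)-\mu^*|\le\epsilon_n/3$ and rejected
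if $|\mu_i(\theta_i)-\mu^*|>5\epsilon_n/3$. Now
\[
|\theta_i-\theta_i^*|\le|\mu_i(\theta_i)-\mu^*|\le C|\theta_i-\theta_i^*| ,
\]
and, by convexity, a small ball of radius $\epsilon$ around $\theta_i^*$ has prior
mass between $c\epsilon^{d_i}$ and $C\epsilon^{d_i}$. The acceptance probability
of model $i$ is therefore of exact order $\epsilon_n^{d_i}$.
\end{proof}

\section{Two illustrations}\label{sec:ex}

\subsection{A population genetics illustration}

Four genes are typed at $n$ independent sites, and $x\in\{0,1,2,3\}$ is the number
of derived alleles at a site, sites where all four genes are derived being
discarded. Model 1 is a star-shaped genealogy, in which the lineages mutate
independently. Model 2 gives polymorphic sites the neutral coalescent spectrum
\citep{fu}. Thus, with $\xi,\zeta>0$,
\[
f_1(x|\xi)\propto\binom4x\xi^x,\qquad
\big(f_2(x|\zeta)\big)_{x=0,\ldots,3}\propto(1,\ \zeta,\ \zeta/2,\ \zeta/3).
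\]
Here $t_1(x)=x$ and $t_2(x)=\mathbb{I}_{x>0}$, so $n\feta$ consists of the number
of derived alleles and the number of segregating sites. On $\{1,2,3\}$ the
elements of $V$ are affine, while $r=(\log4,\log12,\log12)$ is not. The models are
therefore disjoint.

Twins must agree on $\mathbb{P}(x>0)$, which determines $\zeta$, and on the mean
of $x$ given $x>0$. The latter condition reads
\[
\frac{2+6\xi+6\xi^2}{2+3\xi+2\xi^2}=\frac{18}{11},
\qquad\text{that is,}\qquad
\xi=\xi^*=\frac{\sqrt{114}-3}{15}\approx0.512 .
\]
The unique twins are
\[
p\approx(0.194,\,0.397,\,0.305,\,0.104),\qquad
q\approx(0.194,\,0.440,\,0.220,\,0.147).
\]
Under $p$, $\log B_{12}$ grows like $n\,\KL(p,q)\approx0.024\,n$, while
$\log B_{12}^{\feta}$ is bounded in probability. The conditional mean has a
positive derivative in $\xi$ and is constant in $\zeta$, while $\mathbb{P}(x>0)$
has a positive derivative in $\zeta$. Hence the models are transversal, and
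Theorem~\ref{thm:rate} gives $e_n^{\feta}=n^{-1/2+o(1)}$.

If model 1 is also given a free mass at zero, the models remain disjoint and
$d_1=2>d_2$. For data from model 1 with $\xi=\xi^*$, whatever that mass,
$B_{12}^{\feta}$ then selects model 2 with probability tending to one.

\subsection{A gamma and half-normal illustration}

On $\X=(0,\infty)$, compare a gamma model with known shape $a\ne1$ and unknown
rate with a half-normal model with unknown scale. Then $t_1(x)=x$, $t_2(x)=x^2$
and $r(x)=(a-1)\log x\notin V$. Both models are scale families. The ratio of the
second moment to the squared mean is $1+1/a$ in the first and $\pi/2$ in the
second.

If $a\neq2/(\pi-2)$, there are no twins, and the empirical version of this ratio
gives a consistent rule based on $\feta$. Yet $\feta$ is not sufficient across
models for $n\ge3$, since it does not determine $\prod_jy_j$. If $a=2/(\pi-2)$,
every parameter has a twin although $V_1\ne V_2$. Thus neither the existence of
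twins nor their rarity holds for all exponential families. As soon as both models
are truncated to a compact subinterval of $(0,\infty)$, however, condition (C) is
met and Theorems~\ref{thm:main}--\ref{thm:rate} apply for every $a\ne1$.

\section{Conclusion}\label{sec:concl}

\citet{rmp} singled out Gibbs random fields as the exception to the failure of
ABC model choice, on the strength of examples. For two models satisfying (F) or
(C), we have proved that, up to a change of reference measure, there is no other
exception: the concatenated statistic can be inexact only by being inconsistent.
Overlapping models, which are the hardest to separate from the full data, are the
ones that ABC handles without loss.

There is a practical consequence for the validation of summaries. By
Theorem~\ref{thm:where}, when the statistics differ, a consistency check at
parameters drawn from the prior almost surely misses the values at which
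consistency fails. It is more informative to solve
$\mu_1(\theta_1)=\mu_2(\theta_2)$, which only requires simulated means, and to add
statistics that separate the solutions.

Our results concern two models. With three or more, the concatenation has further
components, which may separate the twins of a given pair. The dichotomy is also
proved only for independent replicates. For a single field on a growing lattice
we have only Proposition~\ref{prop:est}, and we leave open the characterisation
of the pairs of models that have twins on an unbounded sample space.

\end{document}
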